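\documentclass[12pt,letterpaper]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LL}{\mathbb L}
\newcommand{\Sp}{\mathbb S}
\newcommand{\one}{\mathbf 1}
\newcommand{\Yin}{Y^{\mathrm{in}}}
\newcommand{\wto}{\rightharpoonup}
\DeclareMathOperator{\Div}{Div}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Exact Relaxation of Spatially Controlled Composite Materials Driven by Brownian Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a stochastic heat equation on a bounded Lipschitz domain. A predictable control chooses one of two materials at each time and position, and so selects both the diffusivity and the noise coefficient. Under stochastic parabolicity and Lipschitz assumptions, we determine the mean-square closure of the set of states, in every dimension and at every volume fraction. Anisotropy, multiplicative noise and gradient noise are allowed. The closure is the solution set of an explicit stochastic differential inclusion, and it is generated by laminates whose interfaces follow the Brownian path. For isotropic materials without gradient noise, the flux fills the ball of the Murat--Tartar theory enlarged by a noise term, so the limits need not obey any Fourier law. For non-random coefficients, no gradient noise and a compactness constraint on the volume fraction, we prove that an optimal relaxed design exists in the weak formulation. Two examples are solved. One gives the exact long-run mean temperature gradient that switching between two homogeneous isotropic materials with additive noise can sustain in an insulated body.
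\end{abstract}

\section{Introduction}

The optimal design of composite materials is governed by fine mixtures. When a control acts on the leading coefficient of an equation, minimizing sequences tend to oscillate, and an optimal control may fail to exist. The first task is then to find all states that can be approached. For a deterministic mixture of two isotropic conductors, the answer goes back to Raitums \cite{Rai} and to Murat and Tartar \cite{MT,Tar}; see also \cite{All,Ped}. If $a^+$ and $a^-$ are the arithmetic and harmonic means of the conductivities, then in dimension at least two the possible fluxes $F$ at a given gradient $\nabla Y$ form the ball
\begin{equation}\label{detball}
(F-a^-\nabla Y)\cdot(F-a^+\nabla Y)\le0 .
\end{equation}
Design problems for the heat equation were treated by M\"unch, Pedregal and Periago \cite{MPP} and by Allaire, M\"unch and Periago \cite{AMP}. Lou \cite{Lou} derived necessary conditions for leading coefficients controlled in both space and time.

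The stochastic theory has developed along other lines. Maximum principles for stochastic partial differential equations (SPDEs) such as \cite{FHT,SW} keep the leading operator fixed. Relaxed stochastic controls \cite{EKNJ,Zhou} account for oscillations in time. Buttazzo and Maestre \cite{BM} and Alphonse, Kun\v stek and Vrdoljak \cite{AKV} relax elliptic design problems with random data, but the design does not react to the randomness. Hairer and Kelly \cite{HK} homogenize SPDEs in which both the operator and the noise oscillate, for a fixed periodic structure.

Agram, Turpin and Zougar \cite{ATZ} proposed a model of a composite in which one adapted control acts on the diffusivity and on the noise together. They derived optimality conditions for controls $u(t)$ with values in a convex set. The feedback formulas in their two examples depend on the position as well. This leads to the question studied here: which temperature fields can a control $u(t,x)$ produce in such a model?

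We consider the controlled SPDE
\begin{equation}\label{state}
\left\{
\begin{array}{rcl}
dY&=&\big[\mathcal A_uY+b_u(Y)\big]\,dt+\big[\Gamma_u\nabla Y+\sigma_u(Y)\big]\cdot dB(t),\\[1mm]
Y(0)&=&\Yin,
\end{array}\right.
\end{equation}
on a bounded Lipschitz domain of $\R^d$, where
\[
\mathcal A_u=\frac1{2\rho}\dv\big(\rho A_u\nabla\,\cdot\,\big).
\]
The weight $\rho$ is piecewise constant, and the predictable control $u(t,x)\in\{0,1\}$ selects the material. We assume stochastic parabolicity and Lipschitz nonlinearities (Hypothesis \ref{H1}).

Our main result, Theorems \ref{suff} and \ref{nec}, describes the mean-square closure of the states of \eqref{state}. It is simplest when $A_i=a_iI$ and $\Gamma_i=0$. The closure then consists exactly of the solutions of
\begin{gather}
dY=\Big[\frac1{2\rho}\dv(\rho F)+b_\theta(Y)\Big]dt+\sigma_\theta(Y)\cdot dB(t),\qquad Y(0)=\Yin,\nonumber\\
(F-a^-\nabla Y)\cdot(F-a^+\nabla Y)\le(a^+-a^-)\,\theta(1-\theta)\,|\sigma_1(Y)-\sigma_0(Y)|^2. \label{ball}
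\end{gather}
Here $\theta(t,x)\in[0,1]$ is an arbitrary predictable volume fraction, and $b_\theta,\sigma_\theta$ are the corresponding averages. The right-hand side of \eqref{ball} allows a flux where there is no gradient, and even against the gradient. Effective conductivities, which suffice for the deterministic problem, therefore cannot describe the stochastic one (Remark \ref{nofourier}).

The reason is that two materials which respond differently to the noise create microscopic gradients of order one, however finely they are mixed. A control that observes the noise can place the better conductor where these gradients point in a chosen direction. Noise-driven heat pumps are known in physics for other models, see for instance \cite{Seg}. Inequality \eqref{ball} gives the exact size of the effect for \eqref{state}.

The plan of the proof is that of Murat and Tartar: a div--curl lemma gives a bound, and laminates attain it. Laminates moving at constant speed are familiar from dynamic materials \cite{Lur,MMP}. Ours move along the Brownian path. Their use rests on the classical fact that a function of $x+B(t)$ solves a degenerate parabolic SPDE. The new point is that their jump condition coincides with the equality case of the div--curl bound once It\^o's correction is included. We know of no earlier exact relaxation for adapted controls that act, pointwise in space, on both the leading coefficient and the noise.

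Section \ref{sec2} introduces the state equation and the relaxed states. Section \ref{sec3} proves the closure theorem. It also treats isotropic materials depending affinely on a control in an interval, with quadratic control costs. It ends with the existence of optimal relaxed designs, for non-random coefficients without gradient noise and volume fractions in a compact set. Section \ref{sec4} solves a temperature control problem and a heat storage problem, modeled on the two applications in \cite{ATZ}.

\section{SPDE representation}\label{sec2}

Fix $T>0$ and a stochastic basis, that is, a filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ with the usual conditions, together with an $(\mathcal F_t)$-Brownian motion $B$ in $\R^m$, $m\ge1$. Let $D\subset\R^d$, $d\ge1$, be a bounded Lipschitz domain. The weight $\rho$ lies between two positive constants and is locally constant on an open set $D_0\subset D$ of full measure.

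Put $H=L^2(D,\rho\,dx)$, with scalar product $(\cdot,\cdot)$. Let $V=H^1_0(D)$ (zero boundary temperature) or $V=H^1(D)$ (insulated boundary). The embeddings $V\subset H\subset V^*$ are compact. We write $\Div F=\frac1{2\rho}\dv(\rho F)$, in the sense that
\[
\langle\Div F,v\rangle=-\frac12\int_DF\cdot\nabla v\,\rho\,dx,\qquad v\in V.
\]

On $\Omega\times(0,T]\times D$ we use the measure $\mu=P\otimes dt\otimes\rho\,dx$ and the $\sigma$-algebra $\mathcal G=\mathcal P\otimes\mathcal B(D)$, where $\mathcal P$ is the predictable $\sigma$-algebra. A \emph{field} is a $\mathcal G$-measurable function, and $\LL^p=L^p(\mathcal G,\mu)$. We denote by $\|\cdot\|$, $\|\cdot\|_*$ and $\|\cdot\|_\Sp$ the norms of
\[
\LL^2,\qquad L^2(\Omega\times(0,T);V^*),\qquad \Sp=L^2(\Omega;C([0,T];H)).
\]
Unless stated otherwise, $\wto$ means weak convergence in $\LL^2$.

A \emph{box} is a set $\Lambda\times(t_0,t_1]\times K$, where $\Lambda\in\mathcal F_{t_0}$ and $K$ is a half-open dyadic cube with closure in $D_0$. Boxes form a semiring that generates $\mathcal G$ up to null sets. Hence every set of $\mathcal G$ can be approximated in measure by finite disjoint unions of boxes.

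\begin{hypothesis}\label{H1}
For $i=0,1$, the $d\times d$ matrix $A_i$ and the $m\times d$ matrix $\Gamma_i$ are bounded fields, and for some $\kappa>0$,
\[
\xi\cdot A_i\xi-|\Gamma_i\xi|^2\ge\kappa|\xi|^2,\qquad\xi\in\R^d.
\]
For each $y\in\R$, $b_i(y)\in\R$ and $\sigma_i(y)\in\R^m$ are fields. They are bounded at $y=0$ and uniformly Lipschitz in $y$. The initial value $\Yin\in H$ is non-random.
\end{hypothesis}

Hypothesis \ref{H1} is in force throughout. For $u\in[0,1]$ we set $A_u=uA_1+(1-u)A_0$, and likewise for the other coefficients. A \emph{control} is a field with values in $[0,1]$. A \emph{layout} is a control with values in $\{0,1\}$.

\subsection{Energy identities and stability}

We collect the gradient, the flux and the noise coefficient in a triple $Z=(\xi,F,S)\in\R^d\times\R^d\times\R^m$, and define
\[
Q(Z)=\xi\cdot F-|S|^2,\qquad L_u\xi=(\xi,A_u\xi,\Gamma_u\xi),\qquad z_u(y,\xi)=L_u\xi+(0,0,\sigma_u(y)).
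\]
Convexity of the square and Young's inequality give, for all $u\in[0,1]$ and all triples $N$,
\begin{equation}\label{coer}
Q(L_u\xi)\ge\kappa|\xi|^2,\qquad Q(L_u\xi+N)\ge\frac\kappa2|\xi|^2-C|N|^2.
\end{equation}

\begin{definition}
A field $Y\in L^2(\Omega\times(0,T);V)$ is an It\^o field with data $(Z,h)$ if $Z=(\nabla Y,F,S)$ and $h$ belong to $\LL^2$ and, for some $Y(0)\in H$,
\begin{equation}\label{itofield}
Y(t)=Y(0)+\int_0^t(\Div F+h)\,ds+\int_0^tS\cdot dB\quad\text{in }V^*,\text{ for a.e. }(\omega,t).
\end{equation}
\end{definition}

We use two results of the variational theory \cite{KR}, \cite[Theorems 4.2.4 and 4.2.5]{LR}. First, every It\^o field has a version in $\Sp$, which satisfies
\begin{equation}\label{ito}
d|Y|_H^2=\Big[-\int_DQ(Z)\rho\,dx+2(Y,h)\Big]dt+2(Y,S)\cdot dB.
\end{equation}
Second, for every control $u$, equation \eqref{state} has a unique solution $Y^u$. It is an It\^o field with data $(Z^u,b_u(Y^u))$, where $Z^u=z_u(Y^u,\nabla Y^u)$. Moreover $\|Y^u\|_\Sp+\|Z^u\|\le C$ uniformly in $u$.

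\begin{lemma}\label{stab}
Let $u$ be a control and $X$ an It\^o field with data $(Z,h)$ and $X(0)=\Yin$. Then, with $C$ independent of $u$ and $X$,
\[
\|X-Y^u\|_\Sp+\|Z-Z^u\|\le C\big(\|Z-z_u(X,\nabla X)\|+\|h-b_u(X)\|_*\big).
\]
\end{lemma}

\begin{proof}
Put $U=X-Y^u$ and $r=Z-z_u(X,\nabla X)$. Then $Z-Z^u=L_u\nabla U+N$ with $|N|\le|r|+C|U|$. Apply \eqref{ito} to $U$, and use \eqref{coer} and Young's inequality:
\[
d|U|_H^2+\frac\kappa4|\nabla U|_H^2\,dt\le C\big(|U|_H^2+|r|_H^2+|h-b_u(X)|_{V^*}^2\big)dt+2(U,S-S^u)\cdot dB.
\]
Taking expectations and using Gronwall's lemma bounds $\|U\|+\|\nabla U\|$, and hence $\|Z-Z^u\|$. The Burkholder--Davis--Gundy inequality then bounds $\|U\|_\Sp$.
\end{proof}

\begin{lemma}\label{mult}
If the fields $v^n$ are uniformly bounded and $\|v^n\|_*\to0$, then $\|v^nG\|_*\to0$ for every $G\in\LL^2$.
\end{lemma}

\begin{proof}
This holds for $G=\one_E(\omega,t)\varphi(x)$ with $\varphi\in C_c^\infty(D)$, because multiplication by $\varphi$ is bounded on $V^*$. These functions span a dense subspace, and $\|v^nG\|_*\le C\|G\|$.
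\end{proof}

The next statement takes the place of the div--curl lemma.

\begin{lemma}\label{divcurl}
Let $Y^n$ and $Y$ be It\^o fields with data $(Z^n,h^n)\wto(Z,h)$, and let $\|Y^n-Y\|\to0$. If $Q(Z^n)\ge G^n$ and $G^n\to G$ weakly in $\LL^1$, then $Q(Z)\ge G$ a.e.
\end{lemma}

\begin{proof}
Let $\varphi\in C_c^\infty((0,T)\times D)$. Then $\varphi Y$ is an It\^o field with flux $\varphi F$, noise coefficient $\varphi S$ and source $\varphi h+Y\partial_t\varphi-\frac12F\cdot\nabla\varphi$. Polarizing \eqref{ito} to compute $d(Y,\varphi Y)$, we obtain
\begin{equation}\label{local}
\begin{split}
\int_0^T\!\!\int_D\varphi\,Q(Z)\rho\,dx\,dt={}&\int_0^T\!\!\int_D\big[Y^2\partial_t\varphi-YF\cdot\nabla\varphi+2\varphi Yh\big]\rho\,dx\,dt\\
&+2\int_0^T(\varphi Y,S)\cdot dB.
\end{split}
\end{equation}
The stochastic integral is a martingale, since $Y\in\Sp$ and $S\in\LL^2$. The same identity holds for $Y^n$.

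Take $\Lambda\in\mathcal F_{t_0}$ and $\varphi\ge0$ supported in $\{t>t_0\}$. Multiply \eqref{local} by $\one_\Lambda$ and take expectations. The stochastic integral disappears. Each remaining term on the right is the product of a strongly and a weakly convergent factor. Therefore
\[
\int\one_\Lambda\varphi\,Q(Z)\,d\mu=\lim_n\int\one_\Lambda\varphi\,Q(Z^n)\,d\mu\ge\int\one_\Lambda\varphi\,G\,d\mu.
\]
So $Q(Z)-G$ has a nonnegative integral over every box, and hence over every set of $\mathcal G$.
\end{proof}

\subsection{Relaxed states}

\begin{definition}\label{defrel}
A relaxed state $(Y,\theta,Z)$ consists of a field $\theta$ with values in $[0,1]$, called the volume fraction, and an It\^o field $Y$ with $Y(0)=\Yin$ and data $(Z,b_\theta(Y))$, subject to the following condition. There are vector fields $\xi_0,\xi_1$ such that the triples $Z_i=z_i(Y,\xi_i)$ satisfy, a.e.,
\begin{equation}\label{incl}
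Z=\theta Z_1+(1-\theta)Z_0,\qquad Q(Z_1-Z_0)\le0.
\end{equation}
\end{definition}

The field $\xi_i$ represents the mean gradient in material $i$. Written out, the inequality in \eqref{incl} is
\[
(\xi_1-\xi_0)\cdot(A_1\xi_1-A_0\xi_0)\le\big|\Gamma_1\xi_1+\sigma_1(Y)-\Gamma_0\xi_0-\sigma_0(Y)\big|^2.
\]
Put $\zeta=\xi_1-\xi_0$. Then $\xi_1=\nabla Y+(1-\theta)\zeta$ and $\xi_0=\nabla Y-\theta\zeta$, so that
\begin{equation}\label{zeta}
\begin{aligned}
Z&=z_\theta(Y,\nabla Y)+\theta(1-\theta)(L_1-L_0)\zeta,\\
Z_1-Z_0&=L_{1-\theta}\zeta+(z_1-z_0)(Y,\nabla Y).
\end{aligned}
\end{equation}
By \eqref{coer}, $Q(Z_1-Z_0)$ is a strictly convex quadratic function of $\zeta$, and the constraint forces $|\zeta|\le C(1+|Y|+|\nabla Y|)$. Thus $Z_0,Z_1\in\LL^2$ automatically. The choice $\zeta=0$ always satisfies the constraint, because $Z_1-Z_0$ then has zero first component. In particular, $(Y^u,u,Z^u)$ is a relaxed state for every control $u$.

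We speak of the \emph{isotropic case} when $A_i=a_iI$ and $\Gamma_i=0$. In this case we put
\[
a^+=a_\theta,\qquad a^-=\Big(\frac\theta{a_1}+\frac{1-\theta}{a_0}\Big)^{-1},\qquad c=\frac{a^++a^-}2,\qquad\gamma=\frac{a^+-a^-}2,
\]
and denote the right-hand side of \eqref{ball} by $R$. Then \eqref{ball} reads
\begin{equation}\label{ball2}
|F-c\nabla Y|^2\le\gamma^2|\nabla Y|^2+R.
\end{equation}

\begin{lemma}\label{iso}
In the isotropic case, a field $Z=(\nabla Y,F,S)$ has a representation \eqref{incl} if and only if $S=\sigma_\theta(Y)$ and \eqref{ball} holds a.e.
\end{lemma}

\begin{proof}
Write $\xi=\nabla Y$, $\delta=a_1-a_0$ and $\hat a=a_{1-\theta}$, so that $a^+-a^-=\theta(1-\theta)\delta^2/\hat a$. By \eqref{zeta}, condition \eqref{incl} means that $S=\sigma_\theta(Y)$ and
\[
F=a^+\xi+\theta(1-\theta)\delta\zeta,\qquad\zeta\cdot(\hat a\zeta+\delta\xi)\le|\sigma_1(Y)-\sigma_0(Y)|^2.
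\]
Where $a^+>a^-$, the first relation determines $\zeta$ from $F$, and it gives
\[
(F-a^-\xi)\cdot(F-a^+\xi)=(a^+-a^-)\,\theta(1-\theta)\,\zeta\cdot(\hat a\zeta+\delta\xi).
\]
Where $a^+=a^-$, both conditions on the flux reduce to $F=a^+\xi$, and we may take $\zeta=0$.
\end{proof}

\section{Optimization problem}\label{sec3}

The problem is to minimize $J(u)=\bar J(Y^u,u)$ over all layouts, where
\[
\bar J(Y,\theta)=\E\Big[\int_0^T\!\!\int_D\big(\theta f_1(Y)+(1-\theta)f_0(Y)\big)\rho\,dx\,dt+\int_Dg(x,Y(T,x))\,\rho\,dx\Big].
\]

\begin{hypothesis}\label{H2}
The functions $f_i(t,x,y)$ and $g(x,y)$ are measurable, continuous in $y$, and bounded in absolute value by $C(1+y^2)$.
\end{hypothesis}

No convexity is assumed. We show that the relaxed states are exactly the states that layouts can approach.

\subsection{Sufficient condition for attainability}

We first construct the Brownian laminates. They produce an oscillation in any direction of the cone $\{Q=0\}$.

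\begin{lemma}\label{lam}
Let $\theta$ be a field with values in $[0,1]$, and let $w\in\LL^2$ be a field of triples with $Q(w)=0$ a.e. For every $\varepsilon>0$ there are a layout $\chi$ and an It\^o field $X$, with $X(0)=0$ and data $(Z,h)$, such that
\[
\|\chi-\theta\|_*+\|X\|_\Sp+\|h\|+\|Z-(\chi-\theta)w\|<\varepsilon.
\]
\end{lemma}

\begin{proof}
{\it Step I: Reduction to one box.} The points of $\{Q=0\}$ with nonzero first component are dense in $\{Q=0\}$. Indeed, any other point has the form $(0,\eta,0)$. If $\eta\ne0$, it is the limit of $(r^2\eta,\eta,r|\eta|e)$ as $r\to0$, where $e\in\R^m$ is a unit vector. The origin is a limit of points $(\zeta,0,0)$.

Hence $(\theta,w)$ is an $\LL^2$ limit of fields $(\theta',w')$ of the following kind. They vanish outside finitely many disjoint boxes. On each box they are constant, with $\theta'\in[0,1]$, $Q(w')=0$ and the first component of $w'$ nonzero. For every layout $\chi$,
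\[
\|(\chi-\theta)w-(\chi-\theta')w'\|\le\|w-w'\|+\|(\theta-\theta')w\|,
\]
and the right-hand side tends to zero by dominated convergence. The construction below is supported in one box, and constructions on disjoint boxes can be added. We may therefore assume that $(\theta,w)$ vanishes outside a box $\Lambda\times(t_0,t_1]\times K$ and is constant on it. We use the same letters for the constant values, and write
\[
w=(\zeta,\eta,s),\qquad\zeta\ne0,\qquad\zeta\cdot\eta=|s|^2.
\]

{\it Step II: A wave carried by the Brownian path.} Let $\Phi$ be the $1$-periodic Lipschitz function with $\Phi(0)=0$ and $\Phi'=\one_{[0,\theta)}-\theta$ on $[0,1)$. For $n\ge1$, put
\[
\tau=n\big(\zeta\cdot x+s\cdot B(t)\big),\qquad v=\frac1n\Phi(\tau).
\]
Then $|v|\le1/n$ and, in the sense of distributions in $x$,
\begin{equation}\label{wave}
\nabla v=\Phi'(\tau)\zeta,\qquad dv=\frac12\dv\big(\Phi'(\tau)\eta\big)\,dt+\Phi'(\tau)\,s\cdot dB.
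\end{equation}
For smooth $\Phi$ this is It\^o's formula, since the drift $\frac n2|s|^2\Phi''(\tau)$ equals $\frac n2(\zeta\cdot\eta)\Phi''(\tau)$. For our $\Phi$ it follows by mollification. The mollified derivatives converge boundedly off a countable set, whose preimage under $x\mapsto\tau$ is null because $\zeta\ne0$.

{\it Step III: Localization.} Let $\psi(t,x)$ be smooth, with $0\le\psi\le1$ and compact support in the interior of $(t_0,t_1]\times K$. Put $\Psi=(\eta\cdot\nabla\psi)\zeta/|\zeta|^2$. Since $\Psi\cdot\nabla v=\Phi'(\tau)\,\eta\cdot\nabla\psi$, we have
\[
\psi\dv\big(\Phi'(\tau)\eta\big)=\dv\big(\psi\Phi'(\tau)\eta-v\Psi\big)+v\dv\Psi.
\]
The weight $\rho$ is constant on $K$. So \eqref{wave} shows that $X=\one_\Lambda\psi v$ is an It\^o field with data
\[
Z=\one_\Lambda\big[\psi\Phi'(\tau)w+v\,(\nabla\psi,-\Psi,0)\big],\qquad h=\one_\Lambda v\Big(\partial_t\psi+\frac12\dv\Psi\Big).
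\]
These are predictable because $\psi$ vanishes for $t\le t_0$.

Let $\chi=\theta+\Phi'(\tau)\in\{0,1\}$ on the box, and $\chi=0$ elsewhere. For each $(\omega,t)$, the bounded functions $\Phi'(\tau)=\zeta\cdot\nabla v/|\zeta|^2$ tend weakly to zero in $L^2(K)$ as $n\to\infty$. By the compactness of $H\subset V^*$ and dominated convergence, $\|\chi-\theta\|_*\to0$. All terms containing $v$ are $O(1/n)$ for fixed $\psi$. It remains to choose first $\psi$ close to $1$ in $L^2((t_0,t_1)\times K)$, and then $n$ large.
\end{proof}

\begin{theorem}[Every relaxed state is attainable]\label{suff}
Under Hypothesis \ref{H1}, for every relaxed state $(Y,\theta,Z)$ there are layouts $u^n$, on the same stochastic basis, such that
\[
\|Y^{u^n}-Y\|_\Sp\to0,\qquad\|u^n-\theta\|_*\to0,\qquad Z^{u^n}\wto Z.
\]
\end{theorem}

\begin{proof}
We laminate twice. The first lamination turns the inequality in \eqref{incl} into an equality. The second separates the two materials.

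{\it Step I: A direction for the first lamination.} Fix a unit vector $e\in\R^d$. The polynomial $r\mapsto Q(L_1e-rL_0e)$ has bounded coefficients. It is at least $\kappa$ at $r=0$ and equals $-|(\Gamma_1-\Gamma_0)e|^2$ at $r=1$. Its smallest zero $r$ in $[0,1]$ is therefore a field bounded below by a constant $r_0>0$. Put
\[
W_1=(1-\theta)L_1e,\qquad W_0=-\theta rL_0e,\qquad W=\theta W_1+(1-\theta)W_0.
\]
Then $W=\theta(1-\theta)(L_1e-rL_0e)$, so $Q(W)=0$. Also $W_1-W_0=(1-\theta+\theta r)L_ue$ for some $u\in[0,1]$, so $Q(W_1-W_0)\ge\kappa r_0^2$.

The quadratic polynomial
\[
\alpha\mapsto Q\big(Z_1-Z_0+\alpha(W_1-W_0)\big)
\]
is nonpositive at $0$ and has leading coefficient at least $\kappa r_0^2$. Its zeros are thus fields $\alpha^-\le0\le\alpha^+$ with $|\alpha^\pm|\le C|Z_1-Z_0|$. In particular they belong to $\LL^2$. Define $\lambda\in[0,1]$ by $\lambda\alpha^++(1-\lambda)\alpha^-=0$, with $\lambda=0$ where $\alpha^+=\alpha^-=0$.

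{\it Step II: The two laminations.} Apply Lemma \ref{lam} to $\lambda$ and $w=(\alpha^+-\alpha^-)W$, with $\varepsilon=1/n$. This gives a layout $\chi^n$ and an It\^o field $X_1^n$. Put
\[
\alpha^n=\chi^n\alpha^++(1-\chi^n)\alpha^-=(\chi^n-\lambda)(\alpha^+-\alpha^-),\qquad Z_i^n=Z_i+\alpha^nW_i.
\]
Then
\[
Q(Z_1^n-Z_0^n)=0,\qquad\theta Z_1^n+(1-\theta)Z_0^n=Z+(\chi^n-\lambda)w.
\]
For each fixed $n$, apply Lemma \ref{lam} again, now to $\theta$ and $Z_1^n-Z_0^n$. This gives a layout $u^n$ and an It\^o field $X_2^n$. By Lemma \ref{mult}, we can take $\varepsilon\le1/n$ so small that also $\|(u^n-\theta)(Z_1^n-Z_0^n)\|_*\le1/n$.

{\it Step III: Comparison with the true solution.} The It\^o field $X^n=Y+X_1^n+X_2^n$ starts at $\Yin$ and tends to $Y$ in $\Sp$. Its data $(\hat Z^n,h^n)$ satisfy $\|h^n-b_\theta(Y)\|\to0$ and $\|\hat Z^n-\tilde Z^n\|\to0$, where
\begin{equation}\label{tildeZ}
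\tilde Z^n=Z+(\chi^n-\lambda)w+(u^n-\theta)(Z_1^n-Z_0^n)=u^nZ_1^n+(1-u^n)Z_0^n.
\end{equation}
Let $\tilde\xi^n$ be the first component of $\tilde Z^n$. Since $W_i$ lies in the range of $L_i$ and $u^n\in\{0,1\}$, we have $\tilde Z^n=z_{u^n}(Y,\tilde\xi^n)$. As $\|\nabla X^n-\tilde\xi^n\|\to0$, it follows that
\[
\|\hat Z^n-z_{u^n}(X^n,\nabla X^n)\|\to0.
\]
Up to a term that tends to zero in $\LL^2$, the difference $h^n-b_{u^n}(X^n)$ equals $(\theta-u^n)(b_1(Y)-b_0(Y))$. By Lemma \ref{mult}, it tends to zero in $\|\cdot\|_*$. Lemma \ref{stab} now gives $\|Y^{u^n}-Y\|_\Sp\to0$ and $\|Z^{u^n}-\tilde Z^n\|\to0$.

Finally, $\|\tilde Z^n-Z\|_*\to0$ by \eqref{tildeZ} and Lemma \ref{mult}. Since $Z^{u^n}$ is bounded in $\LL^2$, we conclude that $Z^{u^n}\wto Z$.
\end{proof}

\begin{remark}
The controller need not follow the Brownian path continuously. By Lemma \ref{stab} and dominated convergence, $u\mapsto(Y^u,Z^u)$ is continuous from convergence in measure to $\Sp\times\LL^2$. So the layouts in Theorem \ref{suff} can be taken to be indicators of finite unions of boxes. They then use finitely many cells and finitely many decision times.
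\end{remark}

\subsection{Necessary condition for attainability}

\begin{theorem}[Every attainable state is relaxed]\label{nec}
Under Hypothesis \ref{H1}, let $u^n$ be layouts such that $\|Y^{u^n}-Y\|\to0$ and $(u^n,Z^{u^n})\wto(\theta,Z)$. Then $(Y,\theta,Z)$ is a relaxed state.
\end{theorem}

\begin{proof}
Write $Y^n=Y^{u^n}$, $Z^n=Z^{u^n}$, $\chi_i^n=\one_{\{u^n=i\}}$, $\theta_1=\theta$ and $\theta_0=1-\theta$.

{\it Step I: Mean gradients in the two materials.} Along a subsequence, $\chi_i^n\nabla Y^n\wto P_i$, and $P_0+P_1=\nabla Y$. By the Cauchy--Schwarz inequality,
\[
\int_{\{\theta_i=0\}}\chi_i^n|\nabla Y^n|\,d\mu\le C\Big(\int_{\{\theta_i=0\}}\chi_i^n\,d\mu\Big)^{1/2}\to0.
\]
So $P_i=0$ where $\theta_i=0$. Put $\xi_i=P_i/\theta_i$ where $0<\theta<1$, and $\xi_0=\xi_1=\nabla Y$ elsewhere. Then $P_i=\theta_i\xi_i$ a.e.

The map $z_i$ is affine in $\xi$ and Lipschitz in $y$. Hence $Z=\theta_1Z_1+\theta_0Z_0$ with $Z_i=z_i(Y,\xi_i)$. Similarly $b_{u^n}(Y^n)\wto b_\theta(Y)$. The integrals in \eqref{itofield} are bounded linear functions of the data, so they pass to the weak limit. Thus $Y$ is an It\^o field with $Y(0)=\Yin$ and data $(Z,b_\theta(Y))$.

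{\it Step II: The constraint.} By \eqref{coer}, $q_i(y,\xi)=Q(z_i(y,\xi))$ is convex in $\xi$. For constant vectors $\alpha_0,\alpha_1\in\mathbb Q^d$, therefore,
\[
Q(Z^n)\ge\sum_{i=0,1}\chi_i^n\big[q_i(Y^n,\alpha_i)+\nabla_\xi q_i(Y^n,\alpha_i)\cdot(\nabla Y^n-\alpha_i)\big].
\]
Here $q_i(Y^n,\alpha_i)$ converges strongly in $\LL^1$ and $\nabla_\xi q_i(Y^n,\alpha_i)$ converges strongly in $\LL^2$. So the right-hand side converges weakly in $\LL^1$, and Lemma \ref{divcurl} yields
\[
Q(Z)\ge\sum_{i=0,1}\theta_i\big[q_i(Y,\alpha_i)+\nabla_\xi q_i(Y,\alpha_i)\cdot(\xi_i-\alpha_i)\big].
\]
Outside one null set this holds for all rational $\alpha_i$, and by continuity for $\alpha_i=\xi_i$. Since $Q$ is a quadratic form, we obtain
\[
\theta(1-\theta)\,Q(Z_1-Z_0)=\theta Q(Z_1)+(1-\theta)Q(Z_0)-Q(Z)\le0.
\]
This proves \eqref{incl} where $0<\theta<1$. Elsewhere it holds because $\xi_0=\xi_1$.
\end{proof}

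\begin{corollary}[Exact relaxation]\label{relax}
Under Hypothesis \ref{H1}, the set $\{Y^u:u\text{ is a layout}\}$ has the same closure in $\LL^2$ and in $\Sp$. This closure consists of the first components of the relaxed states. If Hypothesis \ref{H2} also holds, then
\[
\inf\{J(u):u\text{ is a layout}\}=\inf\{\bar J(Y,\theta):(Y,\theta,Z)\text{ is a relaxed state}\}.
\]
\end{corollary}

\begin{proof}
The pairs $(u,Z^u)$ are bounded in $\LL^2$, so the description of the closure follows from the two theorems. Along the sequence of Theorem \ref{suff}, $f_i(Y^{u^n})$ and $g(\cdot,Y^{u^n}(T))$ converge in $L^1$, and $u^n\to\theta$ weakly$^*$ in $\LL^\infty$. Hence $J(u^n)\to\bar J(Y,\theta)$. Conversely, every layout defines a relaxed state with the same cost.
\end{proof}

\subsection{Controls with values in an interval}

In the examples of \cite{ATZ}, the diffusivity is affine in a real control and the cost contains $u^2$. To relax such a cost, one must also follow the weak limit of $u^2$. In the isotropic case, two values of the control at each point turn out to be enough.

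Given a control $\beta$, a \emph{$\beta$-relaxed state} is a relaxed state for the two materials $u=0$ and $u=\beta$. That is, each coefficient with index $1$ is replaced by the one with index $\beta$. Hypothesis \ref{H1} remains valid for this pair.

\begin{theorem}\label{interval}
Consider the isotropic case with $a_1\ge a_0$. For fields $Y,\nu_1,\nu_2,Z$, the following are equivalent.
\begin{enumerate}
\item There are controls $u^n$ with $\|Y^{u^n}-Y\|\to0$ and $(u^n,(u^n)^2,Z^{u^n})\wto(\nu_1,\nu_2,Z)$.
\item There are a control $\beta$ and a $\beta$-relaxed state $(Y,\theta,Z)$ with $\nu_1=\theta\beta$ and $\nu_2=\theta\beta^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
If (2) holds, Theorem \ref{suff} gives layouts $\chi^n$ for the pair $(0,\beta)$, and $u^n=\beta\chi^n$ satisfies (1).

Assume (1). Then $\nu_1^2\le\nu_2\le\nu_1$. Put $\beta=\nu_2/\nu_1$ and $\theta=\nu_1^2/\nu_2$, with both equal to $0$ where $\nu_1=0$. These fields take values in $[0,1]$. For every polynomial $p$ of degree at most two whose coefficients are bounded fields,
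\[
p(u^n)\wto\theta p(\beta)+(1-\theta)p(0).
\]
As in the proof of Theorem \ref{nec}, $Y$ is an It\^o field with data $(Z,b_{\theta\beta}(Y))$, where $Z=(\nabla Y,F,S)$ and $S=\sigma_{\theta\beta}(Y)$. Moreover, weakly in $\LL^1$,
\[
|\sigma_{u^n}(Y^{u^n})|^2\to|S|^2+v,\qquad v=\theta(1-\theta)|\sigma_\beta(Y)-\sigma_0(Y)|^2.
\]
Let $a^\pm$ be the two means for the pair $(a_0,a_\beta)$, and set
\[
p(u)=\frac1{a_u}\Big(1+\frac{(a_u-a_0)(a_u-a_\beta)^2}{a_0a_\beta^2}\Big).
\]
The bracket is a cubic in $a_u$ that vanishes at $a_u=0$. So $p$ is a polynomial of degree at most two. It satisfies $p(u)\ge1/a_u$ on $[0,1]$, with equality at $0$ and $\beta$. Thus $p(u^n)\wto1/a^-$ and $a_{u^n}\wto a^+$.

For $\alpha,\alpha'\in\mathbb Q^d$, expanding $a_{u^n}|\nabla Y^{u^n}-\alpha-\alpha'/a_{u^n}|^2\ge0$ gives
\[
Q(Z^{u^n})\ge2\alpha\cdot a_{u^n}\nabla Y^{u^n}+2\alpha'\cdot(\nabla Y^{u^n}-\alpha)-a_{u^n}|\alpha|^2-p(u^n)|\alpha'|^2-|\sigma_{u^n}(Y^{u^n})|^2.
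\]
By Lemma \ref{divcurl} and continuity, a.e. and for all $\alpha,\alpha'\in\R^d$,
\[
F\cdot\nabla Y+v\ge2\alpha\cdot F+2\alpha'\cdot(\nabla Y-\alpha)-a^+|\alpha|^2-|\alpha'|^2/a^-.
\]
Take $\alpha'=a^-(\nabla Y-\alpha)$ and put $N=F-a^-\nabla Y$. The inequality becomes
\[
N\cdot\nabla Y+v\ge2\alpha\cdot N-(a^+-a^-)|\alpha|^2\qquad\text{for all }\alpha.
\]
Hence $|N|^2\le(a^+-a^-)(N\cdot\nabla Y+v)$. This is \eqref{ball} for the pair $(0,\beta)$, and Lemma \ref{iso} gives (2).
\end{proof}

\subsection{Existence of an optimal relaxed design}

We now use the weak formulation, in which the stochastic basis is part of the choice. Let $\mathcal C$ be a nonempty compact subset of $L^2(0,T;V^*)$ consisting of functions with values in $[0,1]$. For instance, $\mathcal C$ may be a single prescribed volume fraction. It may also be the set of all volume fractions with $|\theta(t)-\theta(s)|_{V^*}\le M|t-s|$, which limits the speed at which material is redistributed on large scales. Neither choice restricts the microstructure.

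Let $\mathcal R(\mathcal C)$ be the class of relaxed states, on arbitrary bases, with $\theta\in\mathcal C$ a.s. We call a sequence of layouts, each on its own basis, \emph{feasible} if $\E\dist(u^n,\mathcal C)\to0$, the distance being that of $L^2(0,T;V^*)$.

\begin{theorem}\label{exist}
Assume Hypotheses \ref{H1} and \ref{H2}, with non-random coefficients and $\Gamma_0=\Gamma_1=0$.
\begin{enumerate}
\item Every feasible sequence has a subsequence for which there is $(Y,\theta,Z)\in\mathcal R(\mathcal C)$ such that $(Y^{u^n},u^n)\to(Y,\theta)$ in law on $L^2(0,T;H)\times L^2(0,T;V^*)$ and $J(u^n)\to\bar J(Y,\theta)$.
\item The cost $\bar J$ attains its minimum on $\mathcal R(\mathcal C)$. This minimum is the least value of $\liminf J(u^n)$ over feasible sequences.
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Step I: Compactness.} Write $Y^n=Y^{u^n}$. Since $\Gamma_i=0$, formula \eqref{ito} and the Burkholder--Davis--Gundy inequality give $\sup_n\E\sup_t|Y^n(t)|_H^p<\infty$ for every $p$. The sequence $Y^n$ is bounded in mean square in $L^2(0,T;V)\cap W^{1/4,2}(0,T;V^*)$, a space that embeds compactly in $L^2(0,T;H)$ \cite[Section 2]{FG}. So the laws of $Y^n$ are tight. Those of $u^n$ are tight by feasibility.

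By Skorokhod's theorem, we may pass to a subsequence and assume that $(Y^n,u^n,B^n)\to(Y,\theta,B)$ a.s. on one probability space, with $B^n\to B$ uniformly. Each triple still satisfies \eqref{state} for the filtration it generates. Independence of the Brownian increments from the past survives the limit. Thus $B$ is a Brownian motion for the augmented filtration generated by $(Y,\theta,B)$. From now on $\mathcal G$ refers to this filtration, and we take predictable versions of $Y$ and $\theta$. We have $\theta\in\mathcal C$ a.s. By the moment bounds, $\|Y^n-Y\|+\|u^n-\theta\|_*\to0$.

The approximations need not be $\mathcal G$-measurable. We therefore take norms and weak limits over the full product $\sigma$-algebra, for which Lemma \ref{mult} remains true. Step I of the proof of Theorem \ref{nec} defines $\xi_0,\xi_1$ and the weak limit $(\nabla Y,F,S)$ of $Z^{u^n}$. Here $S=\sigma_\theta(Y)$. By Lemma \ref{mult}, $S^n=\sigma_{u^n}(Y^n)$ satisfies $\|S^n-S\|_*\to0$.

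{\it Step II: Stochastic integrals.} Suppose that $G^n\to G$ in $L^2(\Omega\times(0,T))$, each process being predictable for its own filtration. Then
\begin{equation}\label{SI}
\int_0^TG^n\cdot dB^n\to\int_0^TG\cdot dB\quad\text{in }L^1(\Omega).
\end{equation}
To see this, replace each integrand, on every interval of a uniform grid, by its mean over the preceding interval (by zero on the first interval). This operation is a contraction of $L^2$ and tends strongly to the identity as the mesh tends to zero. For a fixed grid the integrals are finite sums, which converge in $L^1$. It\^o's isometry controls the remainders.

Apply \eqref{SI} to $G^n=\one_{(0,t]}(S^n,v)$ with $v\in V$. For every $t$, it follows that $Y^n(t)$ converges weakly in $L^2(\Omega;H)$ to
\[
\Yin+\int_0^t\big(\Div F+b_\theta(Y)\big)ds+\int_0^tS\cdot dB.
\]
This process equals $Y$ a.e. Hence the continuous process $\int_0^t\Div F\,ds$ is adapted, and $\Div F$ has a predictable version. Let a bar denote conditional expectation given $\mathcal G$ under $\mu$. Testing against products of a bounded predictable process and an element of $V$ shows that $\Div F=\Div\bar F$. So $Y$ is an It\^o field with data $((\nabla Y,\bar F,S),b_\theta(Y))$.

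{\it Step III: The constraint.} The flux enters \eqref{local} only through $\langle\Div F,\varphi Y\rangle$. That identity therefore holds for $Y$ with $F$ as well as with $\bar F$. The processes $(\varphi Y^n,S^n)$ tend to $(\varphi Y,S)$ in $L^1(\Omega\times(0,T))$ and are bounded in $L^4$. So they converge in $L^2$, and by \eqref{SI} the stochastic integrals in \eqref{local} converge in $L^1$.

The proof of Lemma \ref{divcurl} now works with arbitrary $\Lambda\in\mathcal F$, that is, for the full product $\sigma$-algebra. Step II of the proof of Theorem \ref{nec} then gives \eqref{incl} for $\xi_0,\xi_1$. By \eqref{zeta}, $F$ is affine in $\zeta=\xi_1-\xi_0$ and $Q(Z_1-Z_0)$ is convex quadratic in $\zeta$, both with $\mathcal G$-measurable coefficients. By the conditional Jensen inequality, $\bar\zeta$ satisfies the constraint, and it produces the flux $\bar F$. Thus $(Y,\theta,(\nabla Y,\bar F,S))\in\mathcal R(\mathcal C)$.

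{\it Step IV: The cost.} By \eqref{ito}, $\E|Y^n(T)|_H^2\le\E|Y^n(t)|_H^2+C(T-t)$. Average over $t\in(T-\varepsilon,T)$, let $n\to\infty$, and then let $\varepsilon\to0$. Since $Y\in\Sp$, this gives $\limsup\E|Y^n(T)|_H^2\le\E|Y(T)|_H^2$. So the weak convergence of $Y^n(T)$ is strong. As in Corollary \ref{relax}, $J(u^n)\to\bar J(Y,\theta)$, which proves (1).

By Theorem \ref{suff}, every element of $\mathcal R(\mathcal C)$ is the limit of a feasible sequence, with convergence of the costs. The class $\mathcal R(\mathcal C)$ is nonempty, because each $\theta\in\mathcal C$ is a control. A diagonal choice gives a feasible sequence with $J(u^n)\to\inf_{\mathcal R(\mathcal C)}\bar J$. Assertion (2) now follows from (1).
\end{proof}

\begin{remark}
The set $\mathcal C$ excludes fast oscillations of the volume fraction in time. Such oscillations can create additional noise in the limit, as they do for controlled diffusions \cite{EKNJ}. We do not describe the limits in law without this constraint. Theorems \ref{suff}, \ref{nec} and \ref{interval} do not need it.
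\end{remark}

\section{Applications}\label{sec4}

Both examples concern the isotropic case in an insulated body, so that $V=H^1(D)$.

\subsection{Temperature control in an insulated body}

Let $\rho=1$ and $b_0=b_1=0$, and let $a_i$ and $\sigma_i$ be constants. Either material alone flattens every temperature profile. We ask which profiles can be maintained by switching between the two. Let $\Pi$ subtract the spatial mean, and define
\[
\ell(\theta)=\frac{\theta(1-\theta)\,|a_1-a_0|\,|\sigma_1-\sigma_0|}{\sqrt{a_0a_1\big(\theta a_1+(1-\theta)a_0\big)}},\qquad\ell^*=\max_{0\le\theta\le1}\ell(\theta).
\]
A direct computation gives
\begin{equation}\label{ell}
\ell(\theta)^2=\frac R{a^+a^-}=\Big(\frac1{a^-}-\frac1{a^+}\Big)\theta(1-\theta)|\sigma_1-\sigma_0|^2.
\end{equation}

\begin{theorem}\label{temp}
In this setting, the following hold for every $\Yin\in H$.
\begin{enumerate}
\item There is $\lambda>0$, depending only on $D,a_0,a_1$, with the following property. For every $y^*\in H^1(D)$ with $|\nabla y^*|\le\ell^*$ and all $T,\varepsilon>0$, some layout $u$ satisfies
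\[
\big(\E|\Pi(Y^u(t)-y^*)|_H^2\big)^{1/2}\le e^{-\lambda t}|\Pi(\Yin-y^*)|_H+\varepsilon,\qquad0\le t\le T.
\]
\item For every unit vector $e\in\R^d$, with the supremum taken over all layouts,
\[
\lim_{T\to\infty}\ \sup_u\ \frac1{T|D|}\,\E\int_0^T\!\!\int_De\cdot\nabla Y^u\,dx\,dt=\ell^*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
{\it Step I: Construction.} Let $\theta$ be a constant that maximizes $\ell$, and put $k=a^+a^-/c=c-\gamma^2/c$. Note that $k\ge\min(a_0,a_1)$. Let $U$ solve $\partial_tU=\frac k2\Delta U$ with Neumann boundary conditions and $U(0)=\Yin-y^*$. Set
\[
Y=y^*+U+\sigma_\theta\cdot B(t),\qquad F=k\nabla U=k(\nabla Y-\nabla y^*).
\]
Then $dY=\Div F\,dt+\sigma_\theta\cdot dB$. By \eqref{ell} and the Cauchy--Schwarz inequality in $\R^2$,
\[
|F-c\nabla Y|\le\frac{\gamma^2}c|\nabla Y|+k\ell^*=\frac\gamma c\,\gamma|\nabla Y|+\frac{\sqrt{c^2-\gamma^2}}c\sqrt R\le\sqrt{\gamma^2|\nabla Y|^2+R}.
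\]
This is \eqref{ball2}, so $Y$ defines a relaxed state. Theorem \ref{suff} and the exponential decay of $\Pi U$ give (1). Now take $y^*=\ell^*e\cdot x$. Since $\int_0^\infty|\nabla U|_H^2\,dt<\infty$, the weak convergence of the gradients in Theorem \ref{suff} gives the lower bound in (2).

{\it Step II: Upper bound.} Let $u$ be any layout and $Y=Y^u$. Write $[\,\cdot\,]$ for the normalized average over $\Omega\times(0,T)\times D$. Put $\theta=[u]$, so that $[a_u]=a^+$ and $[1/a_u]=1/a^-$. All error terms below are uniform in $u$. Formula \eqref{ito} for $\Pi Y$ gives
\[
\E|\Pi Y(T)|_H^2+\E\int_0^T\!\!\int_Da_u|\nabla Y|^2\,dx\,dt=|\Pi\Yin|_H^2+\E\int_0^T|\Pi\sigma_u|_H^2\,dt.
\]
Since $|\Pi\sigma_u|_H\le|\sigma_u-\sigma_\theta|_H$, it follows that
\[
\big[a_u|\nabla Y|^2\big]\le\theta(1-\theta)|\sigma_1-\sigma_0|^2+O(T^{-1}),\qquad\E|\Pi Y(T)|_H^2=O(T).
\]
Testing \eqref{state} with $\Pi(e\cdot x)$ and taking expectations therefore gives $[a_u\,e\cdot\nabla Y]=O(T^{-1/2})$. Consequently,
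\[
\begin{aligned}
[e\cdot\nabla Y]&=\big[(1-a_u/a^+)\,e\cdot\nabla Y\big]+O(T^{-1/2})\\
&\le\big[(1-a_u/a^+)^2/a_u\big]^{1/2}\,\big[a_u|\nabla Y|^2\big]^{1/2}+O(T^{-1/2}).
\end{aligned}
\]
The first average in the last line equals $1/a^--1/a^+$. By \eqref{ell}, $[e\cdot\nabla Y]\le\ell^*+O(T^{-1/2})$.
\end{proof}

\begin{remark}\label{nofourier}
We have $\ell^*>0$ exactly when the materials differ in both diffusivity and noise coefficient. The layout must also be allowed to depend on the noise. For non-random layouts, $\E Y^u$ solves the equation without noise, so $\int_0^T|\nabla\E Y^u|_H^2\,dt\le C$ and the limit in (2) is zero.

Take $\Yin=0$ and $\theta$ constant. For any bounded, uniformly elliptic matrix field $A^*$, the unique solution of $dY=\Div(A^*\nabla Y)\,dt+\sigma_\theta\cdot dB$ is the flat profile $\sigma_\theta\cdot B(t)$. When $\ell^*>0$ and $y^*$ is not constant, the state built in Step I is not flat. So no effective conductivity describes it.
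\end{remark}

\subsection{Heat storage in an insulated rod}

Let $D=(-1,1)$, and let $b_i$ and $\sigma_i$ be independent of $y$. The weight $\rho$ may jump, for instance at $x=0$, and the coefficients may be arbitrary fields satisfying Hypothesis \ref{H1}. A volume fraction $\theta$ is prescribed. The goal is to store as much heat as possible in the left part of the rod.

By \eqref{ball2}, the largest admissible flux at the gradient $\xi$ is
\[
F^+(\xi)=c\,\xi+\sqrt{\gamma^2\xi^2+R}.
\]
Its difference quotients lie in $[a^-,a^+]$, and $F^+(0)$ is bounded. By the theory of monotone equations \cite{KR,LR}, the quasilinear SPDE
\[
dY^+=\Big[\frac1{2\rho}\partial_x\big(\rho F^+(\partial_xY^+)\big)+b_\theta\Big]dt+\sigma_\theta\cdot dB(t),\qquad Y^+(0)=\Yin,
\]
with zero flux at both ends, has a unique solution. By Lemma \ref{iso}, it defines a relaxed state. This state is optimal for all horizons, all storage regions $(-1,x)$ and almost all noise paths at once.

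\begin{theorem}\label{storage}
In this setting, every relaxed state $(Y,\theta,Z)$ with the prescribed volume fraction satisfies, almost surely,
\[
\int_{-1}^xY(t,z)\rho(z)\,dz\le\int_{-1}^xY^+(t,z)\rho(z)\,dz\qquad\text{for all }(t,x)\in[0,T]\times[-1,1].
\]
\end{theorem}

\begin{proof}
The difference $U=Y-Y^+$ satisfies $\partial_tU=\Div\big(F-F^+(\partial_xY^+)\big)$ and $U(0)=0$, so we can argue for fixed $\omega$. Put $M(t,x)=\int_{-1}^xU\rho\,dz$. This function is continuous. It vanishes at $t=0$ and at $x=-1$. Testing the equation with the constant $1$ shows that it also vanishes at $x=1$. Testing with $x\mapsto\int_x^1\varphi$, for $\varphi\in L^2(D)$, gives
\[
\partial_tM=\frac\rho2\big(F-F^+(\partial_xY^+)\big)\le\frac\rho2\big(F^+(\partial_xY)-F^+(\partial_xY^+)\big)=\frac{\rho\alpha}2\,\partial_xU,
\]
where $\alpha(t,x)\in[a^-,a^+]$ is measurable.

In the variable $r=\int_{-1}^x\rho\,dz$ we have $\partial_rM=U$. Hence $\partial_tM$ and $\partial_r^2M$ are square integrable, and
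\[
\partial_tM\le\tfrac12\rho^2\alpha\,\partial_r^2M\quad\text{a.e.}
\]
We now use the parabolic Aleksandrov maximum principle \cite[Theorem 7.1]{Lie}. In one space dimension, it states that a continuous subsolution with this Sobolev regularity, for a measurable coefficient between two positive constants, is nonpositive if it is nonpositive on the parabolic boundary. Thus $M\le0$.
\end{proof}

By Theorem \ref{suff}, the optimal state $Y^+$ is the limit in $\Sp$ of the states of layouts whose local volume fraction tends to $\theta$.

\end{document}
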